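\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Steering by Masks: Pruning from Scratch Can Approximate\\ Any Fixed-Depth ReLU Network up to Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Auto-Train-Once (ATO) prunes a network during a single training run. A controller emits a binary mask, and the masked neurons are shrunk by a group penalty. Changing the mask is meant to avoid the poor solutions of static selection, but the existing analysis holds the mask fixed. We determine how much a changing mask can achieve for fully connected ReLU networks with one output, bounded data, and the square or binary cross-entropy loss. Take any target network with input dimension $d$, width $k$, bounded weights and a fixed number $D$ of hidden layers. Train a Gaussian network with $D+2$ hidden layers of width $O(d+k)$, plus a squared logarithm for cross-entropy, by proximal SGD with a polynomially small step size and a polynomially large penalty. We prove that a controller that is given the target, and acts only through the mask, can steer this run in polynomial time to a pruned network with at most the target's neurons and three more. The result approximates the target in $L^2$ after division by a small known constant. For $k\le d$ the width is optimal up to a constant, and the number of mask flips up to a logarithm. We also separate dynamic from static masks under noisy full gradients. On parities, an efficient controller that learns from samples reaches $99\%$ accuracy with $O(\sqrt d)$ neurons from width $O(d)$. With subexponential time, precision and weights, a static mask of that size needs width $2^{\Omega(\sqrt d)}$ to reach $51\%$, even if it is chosen in hindsight.
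\end{abstract}

\section{Introduction}

Structural pruning removes whole neurons, so the compressed model is an ordinary small network. It is usually done in stages: a large model is trained, pruned, and then fine-tuned. OTO~\cite{oto} and OTOv2~\cite{otov2} merge the stages into one run by driving groups of weights to zero during training. OTOv2 chooses those groups once. Wu et al.~\cite{ato} argue that such a static choice traps training in poor local optima. Their method, ATO, lets a controller revise the mask of penalized groups as training proceeds, and it performs better in their experiments.

The theory in~\cite{ato} does not address this advantage. It treats the regularizer as fixed and bounds a measure of stationarity. Two questions therefore remain. \emph{Which compressed networks can a controller reach in one run? Can it reach good networks that every static mask misses?} One might expect a restrictive answer. The controller cannot set a weight, change a label or choose a mini-batch. It can only pull a neuron towards the origin, which does not even change the neuron's direction.

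We show that, up to the scale of the output, there is no restriction. Shrinking spare neurons changes the residual, and the residual determines the gradient of the other neurons. This indirect influence is enough to make SGD build any prescribed network. All our results concern fully connected ReLU networks with one output and fixed depth, trained on bounded data with the square or binary cross-entropy loss. Our contributions are the following.

\begin{itemize}
\item[1)] We construct a controller that steers the proximal SGD update of ATO from a Gaussian initialization to any given target, up to $L^2$ error $\varepsilon$ and a known positive output factor (Theorem~\ref{th:main}). The step size is polynomially small, the penalty is polynomially large, and the batch size may be one. The pruned network uses at most four more multiplications than the target. In particular, one run without fine-tuning can reach the best norm-bounded classifier within a FLOPs budget, in the sense of Corollary~\ref{cor:best}.
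\item[2)] The dense width is $O(d+k)$. It does not depend on $\varepsilon$ for the square loss, and gains an additive squared logarithm for cross-entropy. When $k\le d$, the width is optimal up to a constant and the number of mask flips up to a logarithm (Proposition~\ref{pr:opt}).
\item[3)] With noisy full gradients, and subexponential time, precision and weights, static masks need width $2^{\Omega(\sqrt d)}$ on a task where a dynamic mask needs width $O(d)$ (Corollary~\ref{cor:sep}). The static mask may be chosen with full knowledge of the task. The dynamic controller learns the task from samples in polynomial time.
\end{itemize}

Theorem~\ref{th:main} describes what mask schedules can do, much as lottery ticket theorems describe what single masks can do. Its controller is given the target. We do not claim that the recurrent controller trained in~\cite{ato} finds these schedules.

\begin{table}[t]
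\centering\small
\caption{Obtaining a target of depth $D$ and width $k$ from a random network, for $d\le k$. The first three results involve no training and measure error uniformly. Ours is for fixed $D$, measures error in $L^2$, and holds up to a known output factor. Its width is shown for the square loss.}
\label{tab}
\begin{tabular}{l|l|l|l}
\hline
Operation & Dense width & Dense depth & Resulting network\\
\hline
Prune weights~\cite{pensia} & $O(k\log(kD/\varepsilon))$ & doubled & unstructured sparse\\
Prune neurons~\cite{ferre} & $\Omega(1/\varepsilon)$ for one neuron & one hidden layer & --\\
Rescale and shift neurons~\cite{giannou} & $O(k^2)$ & doubled & width $O(k^2)$\\
Mask schedule during SGD (this paper) & $O(k)$ & $D+2$ & target's widths, plus 3 neurons\\
\hline
\end{tabular}
\end{table}

\section{Related Works}

The lottery ticket hypothesis~\cite{frankle} led to a theory of what masks can extract from random networks. Pruning individual weights approximates any target with polynomial~\cite{malach} and even logarithmic~\cite{pensia} overparameterization. Xiong et al.~\cite{xiong} also allow small perturbations of the weights. Structured pruning is harder. Neuron pruning of a shallow network is limited in the same way as random features~\cite{malach}, and Ferr\'e et al.~\cite{ferre} show that it needs width $\Omega(1/\varepsilon)$ for a single target neuron. Da Cunha et al.~\cite{cunha} find structured tickets in polynomially larger convolutional networks. The closest result to ours is that of Giannou et al.~\cite{giannou}, who reconstruct any target by rescaling and shifting the neurons of a frozen network of quadratic width. We borrow their use of always-active ReLUs as linear units. Because our rescalings are spread over the course of training, linear width suffices and the final network has the size of the target. Table~\ref{tab} compares the results.

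Other work controls training itself. Abbe and Sandon~\cite{abbe} and Welper~\cite{welper} make gradient descent emulate other algorithms by designing the network and its initialization. Training has also been steered through the labels~\cite{andersson} and the order of the data~\cite{shumailov}. Our controller has none of these powers. Ruiz-Balet and Zuazua~\cite{ruiz} steer many data points through a neural ODE by treating them in turn, and our treatment of many neurons is similar in spirit. Axiotis and Sviridenko~\cite{axiotis} prove that adapting the penalty on each coordinate improves sparse optimization of well-conditioned convex losses. Our lower bound for static masks is the standard parity argument~\cite{kearns,shalev,abbe} combined with a union bound. The new part of the separation is that dynamic masks escape it.

\section{Proposed Method}

\subsection{Zero-Invariant Groups and the Training Rule}

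Let $\sigma(t)=\max(t,0)$. The dense network has $D+2$ hidden layers of width $m$:
\[
h_0=x,\qquad h_l=\sigma(W_lh_{l-1}+b_l)\quad(1\le l\le D+2),\qquad f_z(x)=\ip{a}{h_{D+2}} .
\]
Here $z$ is the vector of all parameters. In the initialization $z^0$ they are independent. Weights, including $a$, are $N(0,1/\text{fan-in})$, and biases are $N(0,1)$. As in~\cite{oto}, a \emph{group} $z_g=(W_{l,j},b_{l,j})$ consists of the incoming weights and the bias of one hidden neuron. A neuron whose group is zero can be deleted without changing $f_z$.

The data follow an arbitrary distribution $P$ on $\X\times[0,1]$, where $\X=\{x\in\R^d:\|x\|\le\frac12\}$. It may be the uniform distribution on a training set. We write $\|\cdot\|_P$ for the $L^2(P)$ norm. The loss is
\[
\Lo(z)=\E\big[\psi(f_z(x))-yf_z(x)\big],
\]
with $\psi(f)=f^2/2$ (square loss) or $\psi(f)=\log(1+e^f)$ (cross-entropy). The gradient $\nabla\Lo$ is computed by backpropagation, with any fixed value $\sigma'(0)\in[0,1]$. Given a binary mask $\mathbf w^t$, one step of ATO with SGD and the proximal projector is
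\begin{equation}\label{eq:ato}
\tilde z=z^t-\eta\big(\nabla\Lo(z^t)+\xi^t\big),\qquad
z_g^{t+1}=\Big(1-\frac{\eta\lambda(1-\mathbf w^t_g)}{\|\tilde z_g\|}\Big)_+\tilde z_g,\qquad a^{t+1}=\tilde a,
\end{equation}
with $z_g^{t+1}=0$ if $\tilde z_g=0$. The step size $\eta$ and the penalty $\lambda$ are constant.

\begin{assumption}\label{as:noise}
Conditionally on the past and on $\mathbf w^t$, the noise $\xi^t$ has mean zero and $\|\xi^t\|\le(m+\|z^t\|)^{2D+6}$.
\end{assumption}
At the widths we use, this covers exact gradients and independently sampled mini-batches of any size.

\subsection{Controller}

\begin{definition}
A \emph{controller} chooses $\mathbf w^t$ before each step. It may read the current weights and draw its own samples from $P$, but it does not see $\xi^t$. The mask starts at all ones, and a \emph{flip} is a change of one of its bits. A schedule is \emph{static with budget $k$} if it is all ones up to some step, and from then on equals one fixed mask with at most $k$ ones.
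\end{definition}
With very large $\lambda$, a static schedule is the usual sequence of training, pruning and fine-tuning. A dynamic controller has to meet the budget only at the end of the run.

A \emph{target} is a network $f^*=\ip{a^*}{h_D^*}$ of the same form with $D$ hidden layers, of widths $k_1,\dots,k_D\le k$, whose parameter vector has norm at most $B$.

\subsection{Steering by Masks}

When $\lambda$ is large, masking each group for a suitable number of steps multiplies it by any chosen factor in $[0,1]$, almost exactly. We call this a \emph{pulse}. Our controller alternates pulses with phases of plain SGD. In each layer, a few neurons called \emph{slots} will become the target's neurons. Other neurons, the \emph{actuators}, are rescaled to add a chosen affine function of the layer's input to the residual. The two extra layers form a \emph{head}, which sets the level of the output and the sign of the backpropagated signal.

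The first difficulty is that all slots see the same residual. Slots that are active on all inputs even have the same gradient, up to a scalar. We separate them in time. Shrinking a slot almost to zero erases its history, so a slot that is shrunk just before phase $j$ accumulates only the increments of phases $j,j+1,\dots$. Tail sums can be prescribed independently.

The second difficulty is that target neurons are not active on all inputs, and their gradients are discontinuous. Here we use the head to give the residual essentially one sign. A slot then performs gradient descent or ascent on a \emph{convex} function, depending on the sign of the head. Ascent from the target leads into the always-active region, and the controller can simulate it. It loads the end point of that path into the slot and then reverses the head. SGD retraces the path back to the target, and convexity keeps errors from growing. The large drift caused by the labels cancels between the two directions.

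\begin{algorithm}[t]
\caption{Steering controller (details in Appendix~\ref{app:impl})}
\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} target $f^*$, initialization $z^0$, samples from $P$.
\STATE {\bfseries Preparation:} keep only always-active neurons, and shrink layers $1,\dots,D$.
\FOR{$l=1,\dots,D$}
\FOR{each of four rounds}
\STATE Select a batch of $p\le k$ target neurons of layer $l$ and simulate their ascent paths.
\STATE For $i=1,\dots,p$: rescale the actuators, shrink slot $i$, and run SGD.
\STATE Rescale the slots and actuators, reverse the head, and run SGD.
\ENDFOR
\STATE Prune all neurons of layer $l$ except the written slots.
\ENDFOR
\STATE {\bfseries Output:} rescale layer $D$, prune the head to three neurons, and delete the zero groups.
\end{algorithmic}
\end{algorithm}

\section{Reachability and Complexity Analysis}

All proofs are in Appendix~\ref{app:proofs}.

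\subsection{Dynamic Masks}

\begin{theorem}\label{th:main}
For every $D\ge1$ there is a constant $C$ with the following property. Let $B\ge1$ and $0<\varepsilon<1$, and suppose that
\[
m\ge C(d+k)\ \text{ for the square loss},\qquad m\ge C\big(d+k+\log^2(B/\varepsilon)\big)\ \text{ for cross-entropy}.
\]
Put $M=\lceil mB/\varepsilon\rceil$. There are $\eta,\kappa\in[M^{-C},1]$ and $\lambda\le M^C$, depending only on $M$ and $D$, and a set of initializations of probability at least $1-e^{-m/C}$, such that the following holds. For every initialization in this set, every $P$ and every target $f^*$, run \eqref{eq:ato} under Assumption~\ref{as:noise} with the controller of Algorithm~\ref{alg}. It stops after $T\le M^C$ steps, and
\begin{itemize}
\item[(i)] $z^T$ has at most $k_l$ nonzero groups in each layer $l\le D$, at most one in layer $D+1$, and at most two in layer $D+2$;
\item[(ii)] with probability at least $1-1/M$,
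\[
\big\|\kappa^{-1}f_{z^T}-f^*\big\|_P\le\varepsilon ;
\]
\item[(iii)] the controller makes at most $Ckm$ flips and uses at most $M^C$ samples and real operations, and $\|z^t\|\le2m$ throughout.
\end{itemize}
\end{theorem}

\begin{remark}
(Complexity) The bounds are polynomial for fixed depth, but the exponents in our proof are very large and grow exponentially with $D$. The target need not fit the labels, and it need not be a stationary point of the loss.
\end{remark}

The factor $\kappa$ is small, so the theorem does not say that $\Lo(z^T)$ is small. However, $\kappa$ has no effect on classification. For regression it can be built into the model as an output multiplier, as in~\cite{chizat}.

\begin{corollary}\label{cor:best}
In the setting of Theorem~\ref{th:main}, let $f^*$ be any target, for example the best one within a FLOPs budget. The pruned network uses at most four more multiplications than $f^*$. Each of the following holds with probability at least $1-1/M$.
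\begin{itemize}
\item[(a)] For $y\in\{0,1\}$, the classifier $\one\{f_{z^T}>0\}$ has error at most $P\big((2y-1)f^*(x)\le\sqrt\varepsilon\big)+\varepsilon$.
\item[(b)] Suppose that the model $\kappa^{-1}f_z$ is trained on the square loss by mini-batch SGD, with step size $\kappa^2\eta$ and penalty $\lambda/\kappa^2$. Then a controller achieves (i), (iii) and $\|\kappa^{-1}f_{z^T}-y\|_P\le\|f^*-y\|_P+\varepsilon$.
\end{itemize}
\end{corollary}

\begin{proposition}\label{pr:opt}
Let $d,k\ge2$ and $\varepsilon\le1/(2\sqrt{kd})$, and let $B$ be a sufficiently large polynomial in $kdD$. Use exact gradients, and fix any $z^0,\eta,\lambda$ and $\kappa>0$. Suppose that for every $P$ and every target, some schedule with at most $T$ steps and $N_{\rm f}$ flips gives $\|\kappa^{-1}f_z-f^*\|_P\le\varepsilon$. Then
\[
m\ge d\qquad\text{and}\qquad N_{\rm f}+1\ge\frac{\lfloor k/2\rfloor(d-1)}{\log_2((D+2)mT+1)} .
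\]
\end{proposition}
For $k\le d$ and $B/\varepsilon$ polynomial in $d$, Theorem~\ref{th:main} uses width $O(d)$ and $O(kd)$ flips. Any scheme of polynomial time and width needs $\Omega(kd/\log d)$ flips.

\subsection{Static Masks}

For $S\subseteq\{1,\dots,d\}$ let $\chi_S(x)=\prod_{i\in S}\operatorname{sign}(x_i)$. Under $P_S$, the input $x$ is uniform on $\{\pm1/(2\sqrt d)\}^d$ and $y=(1+\chi_S(x))/2$. In this subsection the coordinates of all $\xi^t$ are independent and uniform on $[-\delta,\delta]$, with $\delta\le1$. This models full gradients of finite precision.

\begin{theorem}\label{th:static}
For every $D$ there is $c>0$ such that the following holds for large $d$ and either loss. Let $m,T,1/\delta\le2^{cd}$. Fix a family of at most $2^{d/4}$ runs of \eqref{eq:ato}, each specified by $\eta$, $\lambda$ and a mask sequence of length at most $T$. Draw $S$ uniformly, and execute all runs on $P_S$ with the same random initialization and noise. With probability at least $1-2^{-d/8}$, no run whose weights stay within norm $2^{cd}$ ends with accuracy $51\%$ or more. The classifier may be any fixed function of the final weights and mask.
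\end{theorem}

\begin{corollary}\label{cor:sep}
Consider three hidden layers, either loss, and the noise above with $2^{-cd}\le\delta\le1$, where $c>0$ is a small constant. Let $d$ be large.
\begin{itemize}
\item[(a)] At width $O(d)$ there is a polynomial-time controller that is not told $S$ and, for every $S$, with probability $1-o(1)$, ends with at most $4\sqrt d+5$ neurons and accuracy at least $99\%$. Its weights stay within norm $O(d)$.
\item[(b)] Let $m\le2^{c\sqrt d}$ and let $S$ be uniform. With probability at least $1-2^{-d/8}$, every static schedule with budget $4\sqrt d+5$, at most $2^{cd}$ steps and weights within norm $2^{cd}$ ends below $51\%$ accuracy. This holds simultaneously for all masks, all pruning times and all $(\eta,\lambda)$ in any fixed set of size $2^{cd}$.
\end{itemize}
\end{corollary}
Part (b) covers every saliency score, since it holds even for the best mask in hindsight.

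\section{Conclusion}

A mask that changes during training can do much more than select neurons. For fixed-depth ReLU networks it can make SGD build any compressed network, up to scale, from a dense network of linear width. On parities, no static mask can replace it. This gives a precise form to the advantage of dynamic selection proposed by Wu et al.~\cite{ato}. Our schedules are not practical, and we have not treated momentum, several outputs, convolutions or normalization layers. It remains open whether the running time can be polynomial in the depth, and which networks a controller trained by gradient descent can reach.

\appendix

\section{Implementation Details}\label{app:impl}

This section specifies the controller. Lemma~\ref{lem:feasible} shows that every instruction can be carried out. Constants in $O(\cdot)$ depend only on $D$, and $m\ge C$ is large compared with them.

\paragraph{Parameters.}
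Let $K_0\ge M^{10(D+2)}$ be an integer power of $M$ that bounds the following quantities for $\|z\|\le2m$ and $x\in\X$:
\begin{itemize}
\item $\|\nabla\Lo(z)\|+\|\xi^t\|$;
\item the norms, and the Lipschitz constants in $z$, of $f_z(x)$, of each $h_l(x)$, and of each product of submatrices of consecutive weight matrices, with $a$ counted as the last matrix.
\end{itemize}
These are all $m^{O(1)}$, so the exponent depends only on $D$. Set
\[
K_r=K_{r-1}^{2000},\qquad K_*=K_{4D+1},\qquad \kappa=K_*^{-2},\qquad\lambda=K_*^4,\qquad\eta=K_*^{-12}.
\]

\paragraph{Roles of the neurons.}
The following objects are defined from $z^0$. For $l\le D+2$ let $\mathcal A_l=\{j:b_{l,j}\in[2,3]\}$, where for $l=1$ we also require $\|W_{1,j}\|\le2$. Let $n=\lfloor m/C_1\rfloor$ for a large absolute constant $C_1$. We take $C$ so large that $n\ge\max(d,100k)$. For $l\le D$, let $I_l$ be the first $n$ elements of $\mathcal A_l$. The remaining elements form the set $R_l$ of \emph{actuators}. Put $I_0=\{1,\dots,d\}$. For groups of layer $l$, let $\Pi_l$ be the projection onto the coordinates $I_{l-1}$ and the bias.

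Replace $\mathcal A_{D+1}$ by its first element, the \emph{relay}, whose output we denote by $u$. Define
\[
c^{(D+1)}=1,\qquad c^{(l)}=W_{l+1}[\mathcal A_{l+1},\mathcal A_l]^\top c^{(l+1)} .
\]
A \emph{slot of sign} $s\in\{\pm1\}$ in layer $l$ is an index $j\in I_l$ with $s\,c_j^{(l)}\ge m^{-D}$.

Let $q_i$ be the weight from the relay to neuron $i$ of layer $D+2$. For $s,s'\in\{\pm1\}$ define a \emph{class} and its sum by
\[
Q_{ss'}=\big\{i\in\mathcal A_{D+2}:\ s\sqrt m\,a_i\in[1,2],\ ss'\sqrt m\,q_i\in[1,2]\big\},\qquad V_{ss'}=\sum_{i\in Q_{ss'}}a_i\,(b_{D+2,i},\,q_i).
\]
The classes stay fixed, while the sums are evaluated at the current weights. We write $(A,\gamma)=\sum_{s,s'}V_{ss'}$ and use the norm $\|(A,\gamma)\|_\circ=\max(|A|/\sqrt m,|\gamma|)$.

\paragraph{Pulses and preparation.}
A pulse with factors $\beta_g\in[0,1]$ lasts $4m/(\eta\lambda)$ steps. If $\beta_g>0$, group $g$ is masked for the first $\lfloor(1-\beta_g)\|z_g\|/(\eta\lambda)\rfloor$ of these steps, where $z$ is the state before the pulse. If $\beta_g=0$, the group is \emph{pruned}, that is, masked for the rest of the run. Factors that we do not mention are $1$. Outside pulses, only pruned groups are masked.

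The first pulse prunes every group outside $\mathcal A_1,\dots,\mathcal A_D$, the relay and the four classes. It multiplies the groups in $\mathcal A_1,\dots,\mathcal A_D$ by $m^{-3}$. A group is \emph{fresh} until it is pruned, or released in Step 3 below. Its \emph{scale} $\alpha_g$ is the product of the factors applied to it so far. While layer $l$ is being written, the surviving neurons above it are always active, so
\begin{equation}\label{eq:head}
u=u_0+\ip{c}{h_l},\qquad f=A+\gamma u .
\end{equation}
Here $c$ is the product that defines $c^{(l)}$, taken at the current weights. \emph{Setting the head} means rescaling the four classes to obtain a given $(A,\gamma)$.

\paragraph{Bookkeeping.}
A target neuron $j$ has sign $-1$ if it lies in layer $D$ and $a_j^*<0$, and sign $+1$ otherwise. When it is written, it receives a slot of its sign, which we also call $j$, and a number $\omega_j>0$. Any later factor applied to the slot is also applied to $\omega_j$. Its \emph{normalized output} is $\bar h_{l,j}=h_{l,j}/\omega_j$. We put $\bar h_{l,j}=0$ for unwritten target neurons, and $\bar h_0=x$.

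For a target neuron $j$ of layer $l\ge2$, let $\zeta_j$ have entry $W^*_{l,ji}/\omega_i$ at the slot of each written neuron $i$ of layer $l-1$, entry $b^*_{l,j}$ at the bias, and zeros elsewhere. For $l=1$ let $\zeta_j=(W_{1,j}^*,b_{1,j}^*)$. In both cases
\begin{equation}\label{eq:zeta}
\ip{\zeta_j}{(h_{l-1},1)}=\ip{W^*_{l,j}}{\bar h_{l-1}}+b^*_{l,j}.
\end{equation}

\paragraph{A round.}
Each layer $l\le D$ has four rounds, one for each pair $(s,\varsigma)\in\{\pm1\}^2$. The $r$th round of the whole run uses $K=K_r$ and
\[
\nu=K^{-8},\quad\mu=K^{-20},\quad\rho=K^{-25},\quad\beta=K^{-80},\quad\tau=K^{-150},\quad\bar\eta=\eta/(\tau\beta).
\]
If $\varsigma=1$, let $\pi=1-y$ and define $F$ by $\psi'(F)=1-\nu$. If $\varsigma=-1$, let $\pi=y$ and define $F$ by $\psi'(F)=\nu$. Then $\pi\in[0,1]$ and
\begin{equation}\label{eq:level}
\varsigma\big(\psi'(F)-y\big)=\pi-\nu .
\end{equation}
Since $\psi''(F)\in[\nu/2,1]$, the number $\bar\gamma=\beta/(\rho\psi''(F))$ lies in $[K^{-55},2K^{-47}]$.

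Let $z^\circ$ be the state at the start of the round. Throughout the round, $\phi=(h_{l-1},1)$, $c$ and $u_0$ refer to $z^\circ$. All factors are computed from $z^\circ$, as if pulses were exact and nothing else moved.

\emph{Step 1 (batch).} Draw $K_*$ new samples, and write $\hat\E$ for their average. The batch consists of the unwritten target neurons of layer $l$ and sign $s$ for which
\begin{equation}\label{eq:batch}
\hat\E\big[\pi\one\{\ip{\zeta_j}{\phi}>0\}\big]\ge1/K .
\end{equation}
Number them $1,\dots,p$ and give each an unused slot of sign $s$. If $p=0$, the round ends.

\emph{Step 2 (plan).} Put $\hat G(\zeta)=\hat\E[\pi\one\{\ip\zeta\phi>0\}\phi]$, $\hat e=\hat\E[\pi\phi]$ and $\hat\Sigma=\hat\E[\phi\phi^\top]$. For each $j\le p$ compute
\begin{equation}\label{eq:path}
\zeta_j(0)=\zeta_j,\qquad \zeta_j(t+\bar\eta)=\zeta_j(t)+\bar\eta\,\hat G(\zeta_j(t)),
\end{equation}
and set $v_j=\zeta_j(3K^2)-3K^2\hat e$ and $\theta_j=(\hat\Sigma+\mu I)^{-1}v_j$. Define $\theta^{(1)},\dots,\theta^{(p)}$ by
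\begin{equation}\label{eq:tail}
\textstyle\sum_{i=j}^p\theta^{(i)}=(p+1-j)\,\theta_j\qquad(1\le j\le p),
\end{equation}
and put $\theta^{(p+1)}=0$. For the actuators $g\in R_l$, find numbers $1\ge\alpha_g^{(1)}\ge\dots\ge\alpha_g^{(p+1)}\ge\rho$ with
\begin{equation}\label{eq:act}
\Big\|\sum_{g\in R_l}\alpha_g^{(i)}c_g\Pi_lz_g^\circ+s\rho\,\theta^{(i)}\Big\|\le K^{-50}\qquad(1\le i\le p+1).
\end{equation}

\emph{Step 3 (ascent).} For $i=1,\dots,p$, apply a pulse and then run \emph{phase $i$}, which consists of $\tau/\eta$ steps. The pulse brings each actuator to $\alpha_g^{(i)}z_g^\circ$. It also \emph{releases} slot $i$ by multiplying it by $K^{-260}$. In addition, the first pulse multiplies all non-actuators of layer $l$ by $K^{-45}$, and sets the head to $\gamma=-s\varsigma\bar\gamma$ and $A=F-\gamma u_0$.

\emph{Step 4 (descent).} Apply a pulse that brings each actuator to $\alpha_g^{(p+1)}z_g^\circ$, divides slot $j$ by $p+1-j$, and sets the head to $\gamma=s\varsigma\bar\gamma$ and $A=F-\gamma u_0$. Run phase $p+1$, again of $\tau/\eta$ steps. Declare the batch written, with $\omega_j=\bar\gamma|c_j|\tau\beta$.

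After the fourth round of a layer, a pulse prunes the fresh groups of that layer.

\paragraph{Output.}
The last pulse multiplies each written slot $j$ of layer $D$ by $|a_j^*|/(K_*|c_j|\omega_j)$, with $c$ taken at the current weights. It prunes layer $D+2$ except for one neuron $i\in Q_{++}$ and one neuron $i'\in Q_{-+}$. Let $b$ be the bias of the relay, let $Y_i=a_i(b_{D+2,i}+q_ib)$, and define $Y_{i'}$ in the same way. The factors of $i$ and $i'$ are $\vartheta|Y_{i'}|$ and $\vartheta Y_i$, where
\begin{equation}\label{eq:out}
\vartheta\big(|Y_{i'}|a_iq_i+Y_ia_{i'}q_{i'}\big)=1/K_* .
\end{equation}

\section{Theoretical Analysis}\label{app:proofs}

Lemmas~\ref{lem:init}--\ref{lem:feasible} show that the schedule can be executed. Lemmas~\ref{lem:grad} and~\ref{lem:round} show that a round writes its batch accurately.

\begin{lemma}[Initialization]\label{lem:init}
There is an absolute constant $c_0>0$ such that, with probability at least $1-e^{-m/C}$, the roles are well defined and
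\begin{itemize}
\item[(a)] $\|z^0\|\le m$;
\item[(b)] every layer $l\le D$ has at least $k$ slots of each sign;
\item[(c)] $\max_{g\in R_l}c_g^{(l)}\ip{z_g^0}{v}\ge m^{-D-1}$ for every $l\le D$ and every unit vector $v=\Pi_lv$;
\item[(d)] the coordinates of $V_{ss'}$ satisfy $sV_{ss',1}\ge c_0\sqrt m$ and $s'V_{ss',2}\ge c_0$, and $\|(A,\gamma)\|_\circ\le c_0/20$.
\end{itemize}
\end{lemma}

\begin{proof}
Each event below fails with probability $e^{-\Omega(m)}$. Part (a) follows from $\E\|z^0\|^2=O(m)$ and Gaussian concentration. A bias lies in $[2,3]$ with probability above $0.02$, and $\|W_{1,j}\|\le2$ with probability at least $3/4$. So the relay exists and $|\mathcal A_l|\ge m/100$ for $l\le D$. This gives $|R_l|\ge m/200$ if $C_1\ge200$.

Condition on the sets $\mathcal A_l$. Given $c^{(l+1)}$, the numbers $g_j=\sqrt m\,c_j^{(l)}/\|c^{(l+1)}\|$ are independent standard Gaussians, independent of layer $l$. As $n\ge100k$, at least $k$ indices of $I_l$ have $g_j\ge1$, and at least $k$ have $g_j\le-1$. Hence $\|c^{(l)}\|\ge\|c^{(l+1)}\|/\sqrt m$, and (b) follows by downward induction on $l$.

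For (c), let $X_j$ be $\Pi_lz^0_j$ with its weight coordinates multiplied by the square root of the fan-in. Fix a unit vector $v=(v_W,v_b)$. The weight part of $\ip{X_j}{v}$ is symmetric. Its size is at least $\|v_W\|/2$ with probability at least $0.6-0.25$, where the subtraction accounts for the conditioning in layer $1$. When it also has the sign of $v_b$, we get $|\ip{X_j}{v}|\ge\|v_W\|/2+2|v_b|\ge1/2$. Therefore
\[
\Pr\big(g_j\ip{X_j}{v}\ge1/2\big)\ge0.35\cdot0.5\cdot0.15>0.02 .
\]
We use the $\epsilon$-net theorem~\cite{hw}: if $N$ is at least a large constant times $n$, then $N$ i.i.d.\ points of $\R^{n+1}$ meet every half-space of probability at least $0.02$, except with probability $e^{-\Omega(N)}$. Apply it to the points $g_jX_j$, $j\in R_l$, with $C_1$ large. Undoing the two rescalings bounds the maximum in (c) from below by $\|c^{(l+1)}\|/(2m)\ge m^{-D-1}$.

For (d), each neuron of the last layer falls in a given class with constant probability. Each class therefore has at least $c_0m$ members, which gives the first two bounds. The coordinates of $(A,\gamma)$ are sums of $m$ independent symmetric terms, bounded by $6/\sqrt m$ and $4/m$ respectively. Hoeffding's inequality gives the last bound.
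\end{proof}

From now on we fix an initialization with these properties. The run has $O(k)$ pulses and $O(k)$ phases, so
\begin{equation}\label{eq:time}
\eta T\le O(k)K_1^{-150}+O(km/\lambda)\le K_0^{-3}.
\end{equation}
The proximal map never increases the norm of a group. By induction, $\|z^t\|\le2m$ throughout, and the gradient steps have total length at most $K_0^{-2}$.

\begin{lemma}[Pulses]\label{lem:pulse}
A pulse ends within distance $K_*^{-3}$ of the exactly rescaled state. A group that it prunes is exactly zero from the end of the pulse onwards.
\end{lemma}

\begin{proof}
Without gradient steps, each masked step reduces the norm of a group by $\eta\lambda$, down to zero, and keeps its direction. Each group would then end within $\eta\lambda$ of $\beta_gz_g$. The proximal map is nonexpansive, so the gradient steps add an error of at most $4mK_0/\lambda$. The total is at most $K_*^{-3}$. For a pruned group, $\|z_g^{t+1}\|\le(\|z_g^t\|-\eta\lambda/2)_+$, because $\lambda\ge2K_0$.
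\end{proof}

Call a state with $\|z\|\le2m$ \emph{regular} if its pruned groups are zero, each of the layers $1,\dots,D$ has parameter norm at most $2m^{-2}$, and
\begin{equation}\label{eq:reg}
\|a-a^0\|\le K_0^{-2},\qquad\|z_g/\alpha_g-z_g^0\|\le K_0^{-2}\quad\text{for all fresh }g .
\end{equation}

\begin{lemma}[Regular states]\label{lem:reg}
Consider a regular state while layer $l$ is being written, and let $\phi=(h_{l-1},1)$ in this state.
\begin{itemize}
\item[(a)] $\phi=\Pi_l\phi$, $\|\phi(x)\|\le2$ and $\ip{\phi(x)}{\phi(x')}\ge3/4$ for all $x,x'\in\X$.
\item[(b)] If group $g$ survived the preparation, any vector within $K_0^{-2}$ of $z_g^0$ would give that neuron a preactivation of at least $1/2$ on $\X$. So fresh neurons are always active, \eqref{eq:head} holds with $|u_0|\le4$, and backpropagation gives $\partial f/\partial h_{l,j}=\gamma c_j$.
\item[(c)] A slot $j$ of sign $s$ has $sc_j\ge1/K_0$. The convex hull of $\{c_g\Pi_lz_g:g\in R_l\}$ contains the ball about $0$ of radius $\min_{g\in R_l}\alpha_g/K_0$ in the range of $\Pi_l$.
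\item[(d)] Suppose the classes have scale at least $1/2$. Any change $\Delta$ of $(A,\gamma)$ with $\|\Delta\|_\circ\le c_0/3$ is produced by class factors $1-t_{ss'}$, with $t_{ss'}\ge0$ and $\sum t_{ss'}\le3\|\Delta\|_\circ/c_0$.
\end{itemize}
\end{lemma}

\begin{proof}
By induction, $\|h_i\|\le4m^{-2}$ for $1\le i\le D$. Hidden activations are nonnegative, $\|x\|\le1/2$, and only slots survive in a completed layer. This gives (a).

Up to an error $O(K_0^{-2})$, the preactivation in (b) is at least $2-2\cdot\frac12$ in layer $1$, and lies in $[2-4/m,3+4/m]$ in layers $2,\dots,D+1$. The relay has scale $1$, so $1\le u\le4$. This also holds with $h_l$ replaced by $0$, which bounds $u_0$. In the last layer the preactivation is then at least $2-8/\sqrt m-O(K_0^{-2})$. Pruned neurons have zero incoming weights, so they pass no signal back, whatever $\sigma'(0)$ is.

Layers $l+1,\dots,D$ have scale $m^{-3}$. By \eqref{eq:reg}, $\|m^{3(D-l)}c-c^{(l)}\|\le m/K_0$. So the bounds in the definition of a slot and in Lemma~\ref{lem:init}(c) hold within a factor $2$ for $m^{3(D-l)}c$ and $z_g/\alpha_g$. Since $K_0\ge2m^{4D+1}$, this gives (c), by comparing support functions.

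Likewise, the current class sums satisfy the first two bounds of Lemma~\ref{lem:init}(d) with $c_0/3$ in place of $c_0$. One sum lies in each quadrant, so their convex hull contains the $\|\cdot\|_\circ$-ball of radius $c_0/3$. Writing $-\Delta=\sum t_{ss'}V_{ss'}$ gives (d).
\end{proof}

\begin{lemma}[Feasibility]\label{lem:feasible}
All rounds can be executed. Between the preparation and the last pulse, the state is regular outside pulses. In a round with parameter $K$:
\begin{itemize}
\item[(a)] at the start, all scales of fresh groups and all existing $\omega_j$ are at least $K^{-1/6}$, and $\|\zeta_j\|\le K^{1/5}$;
\item[(b)] for $j$ in the batch, $\zeta_j(t)=v_j+t\hat e$ when $t\ge3K^2$, and $\|v_j\|\le7K^2$, $\|\theta_j\|\le7K^{22}$, $\|\theta^{(i)}\|\le K^{23}$;
\item[(c)] the new $\omega_j$ are at least $K^{-286}$, and each previously written $\bar h_{l',j}$ changes by at most $K^{-100}$, uniformly on $\X$.
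\end{itemize}
Before the last pulse, all $\omega_j\ge K_*^{-1/6}$ and the classes have scale at least $1/2$.
\end{lemma}

\begin{proof}
We use induction on the round. After the preparation the state is regular and the scales are at least $m^{-3}$. The bound on the $\omega_i$ in (a) implies $\|\zeta_j\|\le BK^{1/6}\le K^{1/5}$.

\emph{The plan.} By Lemma~\ref{lem:reg}(a), $\ip{\zeta_j(t)}{\phi(x)}$ is nondecreasing in $t$ for every $x\in\X$. The active set therefore grows, and by \eqref{eq:batch} each preactivation increases at rate at least $3/(4K)$. It starts above $-2K$, so it is positive at time $3K^2$. From then on $\hat G=\hat e$. Before that time $\|\hat G-\hat e\|\le2$, so $\|v_j\|\le K+6K^2$. The other bounds in (b) follow from $\mu=K^{-20}$ and \eqref{eq:tail}.

\emph{The actuators.} By Lemma~\ref{lem:reg}(c), every $v=\Pi_lv$ is a nonnegative combination of the vectors $c_g\Pi_lz_g^\circ$ with total weight $K\|v\|$. Start from $\alpha_g^{(p+2)}=\rho$, for which the sum in \eqref{eq:act} has norm at most $\rho K$. For $i=p+1,\dots,1$, add nonnegative weights to $\alpha^{(i+1)}$ so as to move the sum to $-s\rho\theta^{(i)}$. Each move needs total weight at most $2K^{24}\rho=2/K$, so all $\alpha_g^{(i)}\le1$. Each move is a least-squares problem on a simplex. The accuracy in \eqref{eq:act} is thus reached with $K^{O(1)}$ projected gradient steps.

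\emph{The head.} For the square loss $|F|\le1$, and for cross-entropy $|F|\le8\log K=O(\log M)$. By the assumption on $m$, every requested $(A,\gamma)$ has $\|(A,\gamma)\|_\circ\le c_0/(400D)$. There are at most $8D$ requests, the initial value has norm at most $c_0/20$, and the total drift is $O(1/K_0)$. So the requested changes have total norm at most $c_0/10$. By Lemma~\ref{lem:reg}(d) they can all be made, and the scales of the classes stay above $1-3/10$.

\emph{The induction step.} The gradient steps in the phases and the errors of the pulses have total norm at most
\begin{equation}\label{eq:drift}
(k+1)(\tau K_0+K_*^{-3})\le K^{-148}.
\end{equation}
Every unpruned group that has not been released in this round is multiplied by at least $K^{-45}$ in total. Its scale, or its $\omega_j$, therefore stays above $K^{-46}$. Hence the errors in \eqref{eq:reg} and the normalized outputs change by at most $K^{-100}$. Summed over the rounds, and with the pulses between layers, this is far below $K_0^{-2}$. The bounds on $a$ and on the layer norms follow from \eqref{eq:time}. Finally, a new $\omega_j$ is at least $K^{-55-1-150-80}=K^{-286}\ge K_{r+1}^{-1/6}$.
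\end{proof}

Fix a round. Put $\Sigma=\E[\phi\phi^\top]$, $e=\E[(\pi-\nu)\phi]$ and
\[
\Phi(\zeta)=\E[\pi\sigma(\ip\zeta\phi)],\qquad\hat\Phi(\zeta)=\hat\E[\pi\sigma(\ip\zeta\phi)].
\]
Both functions are convex, and $\hat G(\zeta)$ is a subgradient of $\hat\Phi$ at $\zeta$. We use two events.
\begin{itemize}
\item[(E1)] In every round, $\hat\Sigma$, $\hat e$ and the left sides of \eqref{eq:batch} are within $K^{-40}$ of their expectations, and $|\hat\Phi(\zeta)-\Phi(\zeta)|\le K^{-40}\|\zeta\|$ for all $\zeta$.
\item[(E2)] The sum of $\eta\xi^t$ over any interval of steps has norm at most $K_*^{-3}$.
\end{itemize}
Given $z^\circ$, each deviation in (E1) has expectation $O(K_*^{-1/2})$. For the last one we use symmetrization and the contraction principle~\cite{lt}, which give $\E\sup_{\|\zeta\|\le1}|\hat\Phi-\Phi|\le4\sup\|\phi\|/\sqrt{K_*}$. By Markov's inequality, (E1) fails with probability at most $1/K_1$. By Doob's inequality and \eqref{eq:time}, (E2) fails with probability $O(\eta K_0^2K_*^6)\le1/K_1$.

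\begin{lemma}[Gradient of a slot]\label{lem:grad}
At any step of phase $i$, the current features $\phi'=(h_{l-1},1)$ satisfy $\|\phi'-\phi\|\le K^{-146}$ on $\X$. For a released slot $j$,
\begin{equation}\label{eq:grad}
\nabla_{z_j}\Lo=\mp\bar\gamma|c_j|\Big(\E\big[(\pi-\nu+\beta\ip{\theta^{(i)}}{\phi})\,\sigma'(\ip{z_j}{\phi'})\,\phi'\big]+O(\beta K^{-10})\Big).
\end{equation}
The sign is $-$ for $i\le p$ and $+$ for $i=p+1$.
\end{lemma}

\begin{proof}
Form a reference state from $z^\circ$ by applying the pulses so far exactly and setting the released slots to zero. It is regular. By \eqref{eq:drift}, the true state is within $K^{-147}$ of it. So $f$, $\phi'$ and $\partial f/\partial h_{l,j}$ are within $K^{-146}$ of their reference values, and the last of these values is $\gamma c_j$.

In the reference state the actuators are active, and the other neurons of layer $l$ have been multiplied by at most $K^{-45}$. By \eqref{eq:head} and \eqref{eq:act}, its output is
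\[
F+\gamma\big(-s\rho\ip{\theta^{(i)}}{\phi}+O(K^{-44})\big),
\]
which is within $\bar\gamma$ of $F$. Both losses have $|\psi''|,|\psi'''|\le1$. Also $\varsigma\gamma=-s\bar\gamma$ for $i\le p$, and $\theta^{(p+1)}=0$. Taylor's formula and \eqref{eq:level} therefore give, in the true state,
\[
\varsigma\big(\psi'(f)-y\big)=\pi-\nu+\beta\ip{\theta^{(i)}}{\phi}+O\big(\beta K^{-19}+\bar\gamma^2+K^{-146}\big).
\]
Here $\bar\gamma^2\le4\beta K^{-14}$. Since $\bar\gamma|c_j|\ge K^{-56}$, the relative error of $\partial f/\partial h_{l,j}$ is at most $K^{-90}=\beta K^{-10}$. The chain rule and $\varsigma\gamma c_j=\mp\bar\gamma|c_j|$ give \eqref{eq:grad}.
\end{proof}

\begin{lemma}[Accuracy of a round]\label{lem:round}
On (E1) and (E2), and outside a further event of probability at most $1/K_*$, every $j$ in the batch ends the round with
\[
\big\|\bar h_{l,j}-\sigma(\ip{\zeta_j}{\phi})\big\|_P\le1/K .
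\]
\end{lemma}

\begin{proof}
\emph{Preliminaries.} By \eqref{eq:batch} and (E1), $\E\pi\ge1/K-K^{-40}$. Lemma~\ref{lem:reg}(a) then gives, at all steps of the phases and for all $x\in\X$,
\begin{equation}\label{eq:pos}
\ip{e}{\phi'(x)}\ge\tfrac34\E\pi-4\nu-2K^{-146}\ge\tfrac1{2K}.
\end{equation}
Let $o_j=v_j-\Sigma\theta_j=\mu\theta_j+(\hat\Sigma-\Sigma)\theta_j$. Diagonalizing $\hat\Sigma$ shows that $\|\mu\theta_j\|\le\|v_j\|$ and $\mu^2\theta_j^\top\hat\Sigma\theta_j\le\mu\|v_j\|^2$. With (E1) and Lemma~\ref{lem:feasible}(b), this gives
\begin{equation}\label{eq:offset}
\|o_j\|+\|\Sigma\theta_j\|=O(K^2),\qquad\|\ip{o_j}{\phi}\|_P=O(K^{-8}).
\end{equation}
Thus $o_j$ may be large, but it is almost invisible on the data. No lower bound on $\Sigma$ is needed.

\emph{Ascent.} Just after its release, slot $j$ equals $\alpha z'+O(K_*^{-3})$, where $K^{-306}\le\alpha\le K^{-305}$ and $\|z'-z_j^0\|\le K_0^{-2}$. As long as the slot is active on all of $\X$, Lemma~\ref{lem:grad} gives
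\[
-\nabla_{z_j}\Lo=\bar\gamma|c_j|\big(e+\beta\Sigma\theta^{(i)}+O(\beta K^{-10})\big).
\]
We have $\|\beta\Sigma\theta^{(i)}\|\le4K^{-57}$, so by \eqref{eq:pos} these increments add a positive amount to every preactivation. The term $\alpha z'$ contributes at least $K^{-306}/2$, by Lemma~\ref{lem:reg}(b). Noise and pulse errors contribute $O(kK_*^{-3})$, which is far smaller. By induction the slot stays active through phase $p$.

Sum the increments over phases $j,\dots,p$ and use \eqref{eq:tail}. The term $\alpha z'$ has norm at most $K^{-300}\le\omega_jK^{-14}$. So after the pulse of Step 4, the vector $Z=z_j/\omega_j$ satisfies
\[
Z=e/\beta+\Sigma\theta_j+O(K^{-10}).
\]

\emph{Descent while the slot is active.} Index the steps of phase $p+1$ by a remaining time $t$, which falls from $1/\beta$ to $0$ in steps of $\bar\eta$. By Lemma~\ref{lem:grad}, one step is
\begin{equation}\label{eq:desc}
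Z^+=Z-\bar\eta\Big(\E\big[(\pi-\nu)\sigma'(\ip{Z}{\phi'})\phi'\big]+O(\beta K^{-10})\Big)-\eta\xi/\omega_j .
\end{equation}
For $t\ge K^4$ we claim that $Z=te+\Sigma\theta_j+O(K^{-10})$. By \eqref{eq:pos} and \eqref{eq:offset}, such a vector has preactivation at least $K^3/2-O(K^2)>0$ on $\X$. The bracket in \eqref{eq:desc} is then $e+O(\beta K^{-10})$. Over a time of at most $1/\beta$ these errors add up to $O(K^{-10})$, and (E2) bounds the noise. The claim follows by induction.

Define $\Delta=Z+o_j-\zeta_j(t)$. At $t=K^4$, Lemma~\ref{lem:feasible}(b) and $\|e-\hat e\|\le2\nu+K^{-40}$ give
\[
\Delta=K^4(e-\hat e)+O(K^{-10})=O(K^{-4}).
\]

\emph{Descent through the nonlinear region.} We use a perturbed form of the fact that the subgradient flow of a convex function is nonexpansive~\cite{brezis}. Consider a step from $t\le K^4$ to $t-\bar\eta$, with $\|\Delta\|\le1$. Let $\Phi'(X)=\E[\pi\sigma(\ip X{\phi'})]$, and put
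\[
G=\E[\pi\sigma'(\ip Z{\phi'})\phi'],\qquad\zeta^-=\zeta_j(t-\bar\eta),\qquad\hat G=\hat G(\zeta^-).
\]
Then $G$ is a subgradient of $\Phi'$ at $Z$. By \eqref{eq:path} and \eqref{eq:desc},
\[
\Delta^+=\Delta-\bar\eta\big(G-\hat G+O(K^{-8})\big)-\eta\xi/\omega_j .
\]
The two subgradient inequalities give
\[
\ip{G-\hat G}{Z+o_j-\zeta^-}\ge\big[\Phi'(Z)-\hat\Phi(Z+o_j)\big]-\big[\Phi'(\zeta^--o_j)-\hat\Phi(\zeta^-)\big].
\]
Each bracket has the form $\Phi'(X)-\hat\Phi(X+o_j)$ with $\|X\|=O(K^4)$. By Lemma~\ref{lem:grad}, \eqref{eq:offset} and (E1), its size is at most
\[
K^{-146}\|X\|+\|\ip{o_j}{\phi}\|_P+K^{-40}\|X+o_j\|=O(K^{-8}).
\]
Since $\|\zeta^--\zeta_j(t)\|\le2\bar\eta$, we obtain $\ip{G-\hat G}{\Delta}\ge-O(K^{-8})$. Hence
\[
\|\Delta^+\|^2\le\|\Delta\|^2+O(\bar\eta K^{-8})-2\ip{\eta\xi/\omega_j}{\Delta}+\|\Delta^+-\Delta\|^2 .
\]
Sum this inequality until $t=0$ or until $\|\Delta\|$ first exceeds $1$. The second terms add up to $O(K^{-4})$. The third terms form a stopped martingale of variance at most $4\eta K_0^2/\omega_j^2\le K_*^{-11}$. It stays below $1/K_*$ except with probability $K_*^{-9}$. The last terms add up to at most $K_*^{-10}$, because there are at most $K_*^{12}$ steps, each of length at most $K_*^{-11}$. So $\|\Delta\|^2=O(K^{-4})$ throughout, and the summation reaches $t=0$.

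At $t=0$ we have $Z=\zeta_j-o_j+O(K^{-2})$. As $\sigma$ is $1$-Lipschitz, \eqref{eq:offset} gives
\[
\|\sigma(\ip Z{\phi'})-\sigma(\ip{\zeta_j}\phi)\|_P=O(K^{-2})\le1/K .
\]
A union bound over the batch completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Work on (E1), (E2) and the events of Lemma~\ref{lem:round}. Together they have probability at least $1-1/M$.

Suppose a target neuron $j$ is never written. Then it failed \eqref{eq:batch} both with $\pi=y$ and with $\pi=1-y$. In each of those two rounds, (E1) and Lemma~\ref{lem:feasible}(a) give
\[
\E\big[\pi\,\sigma(\ip{\zeta_j}{\phi})^2\big]\le(2K^{1/5})^2\cdot2/K\le8K_1^{-3/5}.
\]
The two weights $\pi$ sum to $1$. By \eqref{eq:zeta} and Lemma~\ref{lem:feasible}(c), the preactivation $\ip{\zeta_j}{\phi}$ moves by only $O(B\sqrt k\,K_1^{-100})$ in all later rounds. So replacing this neuron by $0$ costs at most $K_1^{-1/4}$ in $\|\cdot\|_P$.

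Written neurons are covered by Lemmas~\ref{lem:round} and~\ref{lem:feasible}(c). Therefore, just before the last pulse,
\[
\big\|\bar h_l-\sigma(W_l^*\bar h_{l-1}+b_l^*)\big\|_P\le\sqrt k\,K_1^{-1/4}\le1/K_0\qquad(1\le l\le D).
\]
Each target layer is $B$-Lipschitz, so
\begin{equation}\label{eq:final}
\|\ip{a^*}{\bar h_D}-f^*\|_P\le DB^{D}/K_0\le\varepsilon/2 .
\end{equation}

Now consider the last pulse. By regularity and Lemma~\ref{lem:feasible}, each $c_j$ has the sign of its target neuron, $|c_j|\ge1/K_0$ and $\omega_j\ge K_*^{-1/6}$. So the factors in layer $D$ are at most $1$, and exact rescaling gives $u=b+\ip{a^*}{\bar h_D}/K_*$. Regularity also gives $1\ge Y_i>0>Y_{i'}\ge-1$, and shows that the bracket in \eqref{eq:out} is at least $m^{-2}$. The last two factors are thus at most $1$ as well. They cancel the constant term, so exact rescaling gives
\[
f=(u-b)/K_*=\kappa\ip{a^*}{\bar h_D}.
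\]
The error of the pulse changes $f/\kappa$ by at most $K_0/K_*\le\varepsilon/2$. With \eqref{eq:final}, this proves (ii).

Part (i) follows from Lemma~\ref{lem:pulse}. For (iii), each of the $O(k)$ pulses flips each bit at most twice, and $T\le1/\eta$ by \eqref{eq:time}. The sampling, the recursion \eqref{eq:path}, the linear systems and the solution of \eqref{eq:act} take $K_*^{O(1)}=M^{O(1)}$ operations.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:best}]
The relay takes the place of the target's output layer, and the last two neurons use two multiplications each. For (a), Markov's inequality gives $P(|\kappa^{-1}f_{z^T}-f^*|\ge\sqrt\varepsilon)\le\varepsilon$. For (b), we have $\frac12(\kappa^{-1}f-y)^2=\kappa^{-2}\cdot\frac12(f-\kappa y)^2$. The run is therefore identical to \eqref{eq:ato} with labels $\kappa y\in[0,1]$. Since $\kappa$ does not depend on $P$, Theorem~\ref{th:main} applies to these labels, and the triangle inequality finishes the proof.
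\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:opt}]
We use the constant label $y=1/2$. The targets have one hidden layer, extended to depth $D$ by identity layers.

Suppose $m<d$, and let $x$ be uniform on the sphere of radius $1/2$. Let $v$ be a unit vector orthogonal to all rows of $W_1^0$. While the rows of $W_1$ are orthogonal to $v$, all activations are invariant under the reflection along $v$. The gradients of these rows are then orthogonal to $v$, and the proximal map preserves this property. So $f_z$ is always even under the reflection. The target $f^*=\sigma(\ip vx)-\sigma(-\ip vx)$ is odd. Hence $\|\kappa^{-1}f_z-f^*\|_P\ge\|f^*\|_P=1/(2\sqrt d)>\varepsilon$.

For the second bound, write $x=(x_1,x')$. Let $P$ be uniform on the points $(i/(4k),\mathbf e_j/4)$, where $1\le i\le\lfloor k/2\rfloor$ and $\mathbf e_j$ ranges over the standard basis of $\R^{d-1}$. Let $U$ be a binary matrix with rows $U_i\in\{0,1\}^{d-1}$, and put $U_0=0$ and $t_i(x)=8kx_1-2i+1$. The target
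\[
f_U^*(x)=\sum_i\Big[\sigma\big(t_i(x)+4\ip{U_i-U_{i-1}}{x'}\big)-\sigma\big(t_i(x)\big)\Big]
\]
takes the value $U_{ij}$ at point $(i,j)$. These $2^{\lfloor k/2\rfloor(d-1)}$ targets are more than $2\varepsilon$ apart, so they need different schedules. There are at most $((D+2)mT+1)^{N_{\rm f}+1}$ schedules.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:static}]
Fix one run of the family. Compare it with a null run in which all labels are $1/2$. The law of the null run does not depend on $S$. At a given $z$, the two gradients differ by $\frac12\E[\chi_S\nabla_zf_z]$.

Let $N$ be the number of parameters, and let $J=2^{O(cd)}$ bound $\|\nabla_zf_z(x)\|$ for $\|z\|\le2^{cd}$. Parseval's identity gives $\sum_S\|\E[\chi_S\nabla_zf_z]\|^2\le J^2$. So the $\ell_1$ norm of $\E[\chi_S\nabla_zf_z]$, averaged over $S$, is at most $\sqrt NJ2^{-d/2}$. Shifting the uniform law on $[-\delta,\delta]^N$ by a vector $v$ changes it by at most $\|v\|_1/(2\delta)$ in total variation. Couple the two runs to use the same noisy gradient for as long as possible. The probability that they separate while $\|z\|\le2^{cd}$ is at most
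\[
T\sqrt NJ\,2^{-d/2}/(4\delta).
\]

Accuracy $51\%$ means that the $\pm1$ classifier has correlation at least $1/50$ with $\chi_S$. By Parseval's identity, the classifier of the null run achieves this for at most $2500$ sets $S$. For small $c$, the fixed run therefore stays bounded and succeeds with probability at most $2^{-3d/8}$. A union bound over the family gives the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
(a) The controller draws $2d$ samples and solves a linear system over $\mathbb F_2$. This recovers $S$ with probability at least $1-2^{-d}$. The sum $t(x)=2\sqrt d\sum_{i\in S}x_i$ is an integer congruent to $|S|$ modulo $2$, and $\chi_S=(-1)^{(|S|-t)/2}$. Interpolate these signs linearly between such integers in $[-4\sqrt d,4\sqrt d]$, and extend by constants. This defines a target with one hidden layer, at most $4\sqrt d+2$ neurons, and norm $B=O(d^2)$. By Hoeffding's inequality, it equals $\chi_S$ outside a set of probability at most $2e^{-8}<0.001$.

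Apply Theorem~\ref{th:main} with $D=1$, $\varepsilon=1/20$ and $m=O(d)$. Assumption~\ref{as:noise} holds because $\|\xi^t\|\le\sqrt N$. The classification error is at most $0.001+\varepsilon^2<0.01$.

(b) Take $c\le1/64$, and no larger than the constant of Theorem~\ref{th:static}. Counting masks, pruning times, stopping times and hyperparameters, the number of runs is at most
\[
(3m+1)^{4\sqrt d+5}\,(2^{cd}+1)^2\,2^{cd}\le2^{d/4}
\]
for large $d$. Theorem~\ref{th:static} applies to this family.
\end{proof}

\end{document}
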